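\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\setlist[enumerate]{label=\roman*),itemsep=1pt,topsep=3pt}

\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\sneg}{{\sim}}
\newcommand{\und}{{?}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\Dir}{\mathit{Dir}}
\newcommand{\Sup}{\mathit{Sup}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Live}{\mathit{Live}}
\newcommand{\Alt}{\mathit{Alt}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cst}{\mathcal{C}_{st}}
\newcommand{\Cad}{\mathcal{C}_{ad}}
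\newcommand{\Cco}{\mathcal{C}_{co}}

\title{Beyond stable extensions in Nelson's logic:\\ modular translations of argumentation and their cost in atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fandinno and Fari\~nas del Cerro translated finitary evidence-based argumentation frameworks into Nelson's logic N4, modularly and without auxiliary atoms, so that equilibrium models correspond to stable extensions. We give a translation with the same properties whose equilibrium models correspond one-to-one to all admissible sets. The stable extensions are its consistent equilibrium models. A variant captures the complete extensions, with no auxiliary atoms for frameworks that have only (possibly collective) attacks and with one per argument in general. We then determine how many auxiliary atoms a modular translation into this logic needs in the worst case on $n$ arguments, when the size of formulas is unrestricted. The answer is $n\log_4(4/3)\pm O(1)$ for the complete semantics with supports and $\frac12 n\log_2 n\pm O(n)$ for the grounded semantics. For the preferred and semi-stable semantics, it is $(\frac12-o(1))n^2$ on Dung's frameworks and $2^{n\pm O(\log n)}$ with collective attacks.
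\end{abstract}

\section{Introduction}

Abstract Argumentation Frameworks (AFs) and logic programming have been studied side by side since \citet{Dung95} related their semantics. Stable extensions play the role of stable models, and complete extensions that of three-valued stable models \citep{WCG09}. AFs were later enriched with collective attacks \citep[SETAFs;][]{NP07} and with evidence-based support \citep[EBAFs;][]{ON08,CFFL18}.

Stable models also have a logical description, as the \emph{equilibrium models} of a theory \citep{Pearce06}. This description extends to the paraconsistent version N4 of Nelson's constructive logic \citep{AN84,OP05}. \citet{FF23} used it to bring the two areas together. Their main theorem puts the stable extensions of a finitary EBAF in one-to-one correspondence with the equilibrium models of an N4 theory. Their translation is \emph{modular}, since each attack and each support is translated on its own, and it stays in the \emph{object language}, since its only atoms are the arguments. They left the other semantics open, and suggested reaching them through partial equilibrium logic \citep{COPV07}.

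In this paper, we show that ordinary equilibrium models already reach much further. We use a principle of \emph{undecidedness}:
\begin{enumerate}[label=\textbf{UD},leftmargin=40pt,rightmargin=20pt]
\item \emph{the evidence about an argument is contradictory exactly when the argument is neither accepted nor ruled out.}
\end{enumerate}
It leads to a modular, linear-size translation of finitary EBAFs in the object language whose equilibrium models correspond to the \emph{admissible} sets (Theorem~\ref{thm:adm}). The correspondence for stable extensions is the special case in which no contradiction occurs. A variant captures the complete extensions (Theorem~\ref{thm:com}), although it uses auxiliary atoms when supports are allowed.

We also show that this is as far as the object language goes among the semantics considered here. The obstacle is a \emph{persistence} property of modular translations:
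\begin{enumerate}[label=\textbf{PE},leftmargin=40pt,rightmargin=20pt]
\item \emph{an equilibrium model survives the addition of any attack or support whose translation it already satisfies.}
\end{enumerate}
From \textbf{PE} we derive lower bounds on the number of auxiliary atoms, and we match them with constructions (Theorems~\ref{thm:comcost}--\ref{thm:prf}). Table~\ref{tab} gives the outcome. The lower bounds need no complexity assumption and hold for formulas of any size. The matching constructions for the non-zero entries economize on atoms only, and their theories may be very large.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & AFs & SETAFs & EBAFs\\
\hline
stable & $0$ & $0$ & $0$\\
admissible & $0$ & $0$ & $0$\\
complete & $0$ & $0$ & $n\log_4\frac43\pm O(1)$\\
grounded & $\frac n2\log_2 n\pm O(n)$ & $\frac n2\log_2 n\pm O(n)$ & $\frac n2\log_2 n\pm O(n)$\\
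preferred, semi-stable & $(\frac12-o(1))\,n^2$ & $2^{n\pm O(\log n)}$ & $2^{n\pm O(\log n)}$\\
\hline
\end{tabular}
\caption{Least number of auxiliary atoms in a modular translation of the frameworks on $n$ arguments into N4 under equilibrium models. The first row is due to \citet{FF23}.}
\label{tab}
\end{table}

Earlier encodings of these semantics mostly fall into two groups. In the first, the formula for an argument lists all of its attackers. \citet{SR17} obtain in this way the complete, stable, grounded and preferred labellings of an AF as answer sets, with several atoms per argument. \citet{AGPT20,AGPT24} obtain the complete extensions of bipolar and recursive frameworks as partial stable models. \citet{Tang26} encodes higher-order evidential frameworks in three-valued \L ukasiewicz logic, and recovers their complete extensions when supports are acyclic. Under such encodings a new attack changes an existing formula, so they are not modular in our sense; \citet{BDW26} study the effect of this on strong equivalence. The second group works at the meta level \citep{EGW10}. These encodings are modular, but each attack is an atom. Our bounds show that, for the preferred semantics of AFs, a quadratic vocabulary of this kind is unavoidable. Modularity as a criterion for comparing formalisms is studied by \citet{Jan06}, and the effect of new atoms on expressiveness by \citet{Strass15}.

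\section{Background}

This section fixes the notation for Nelson's logic and for argumentation, which largely follows \citet{FF23}.

\subsection{Nelson's Logic and Equilibrium Models}

Formulas are built from atoms and $\bot$ with $\wedge$, $\vee$, $\to$ and strong negation $\sneg$. We write $\neg\varphi$ for $\varphi\to\bot$. The empty conjunction is $\sneg\bot$. A \emph{literal} is an atom $a$ or its strong negation $\sneg a$. For a set of literals $\bT$, let $T^+=\{a\mid a\in\bT\}$ and $T^-=\{a\mid\sneg a\in\bT\}$, where $a$ ranges over atoms. The atoms in $T^+\cap T^-$ are \emph{contradictory}, and $\bT$ is \emph{consistent} if there are none.

An \emph{HT-interpretation} is a pair $\tuple{\bH,\bT}$ of sets of literals with $\bH\subseteq\bT$. It has two worlds $h\le t$, which carry $\bH$ and $\bT$ respectively. A world \emph{verifies} an atom $a$ if it carries $a$, and \emph{falsifies} it if it carries $\sneg a$. The constant $\bot$ is always falsified and never verified. Strong negation swaps verification and falsification. A conjunction is verified when all its members are, and falsified when some member is; disjunction is dual. A world $w$ verifies $\varphi\to\psi$ if every $w'\ge w$ that verifies $\varphi$ verifies $\psi$. It falsifies $\varphi\to\psi$ if it verifies $\varphi$ and falsifies $\psi$. Whatever $h$ verifies, $t$ verifies too. Hence either world verifies $\neg\varphi$ iff $t$ does not verify $\varphi$.

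A \emph{model} of a theory $\Gamma$ is an HT-interpretation in which both worlds verify all of $\Gamma$. We call $\bT$ an \emph{equilibrium model} of $\Gamma$ if $\tuple{\bT,\bT}$ is a model and no $\tuple{\bH,\bT}$ with $\bH\subsetneq\bT$ is one. We use two connectives introduced by \citet{FF23}:
\[
\varphi\Rightarrow\psi \;:=\; (\varphi\wedge\neg\sneg\varphi)\to\psi,
\qquad\qquad
\varphi\leadsto\psi \;:=\; \varphi\Rightarrow\sneg\psi .
\]

\subsection{Abstract Argumentation Frameworks}

\begin{definition}
An \emph{EBAF} $F$ consists of a possibly infinite set $\A$ of arguments, a set of \emph{attacks} $\R_a\subseteq 2^\A\times\A$ and a set of \emph{supports} $\R_s\subseteq 2^\A\times\A$. Attacks and supports, tagged with their kind, are called \emph{links}. The framework is \emph{finitary} if the \emph{source} $B$ of every link $(B,a)$ is finite.
\end{definition}

We represent a \emph{prima-facie} argument $a$ by the support $(\varnothing,a)$, which is equivalent to listing such arguments separately. A \emph{SETAF} is an EBAF with $\R_s=\{(\varnothing,a)\mid a\in\A\}$. An \emph{AF} is a SETAF whose attacks have singleton sources. For $X\subseteq\A$, the sets of \emph{defeated} and of \emph{directly supported} arguments are
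\begin{align*}
\Def(X)&=\{a\mid (B,a)\in\R_a\text{ for some }B\subseteq X\},\\
\Dir(X)&=\{a\mid (B,a)\in\R_s\text{ for some }B\subseteq X\}.
\end{align*}
The set $\Sup(X)$ of \emph{supported} arguments is the least $Y$ with $\Dir(Y\cap X)\subseteq Y$.\footnote{\citet{FF23} say, inductively, that $a$ is supported w.r.t.\ $X$ if it has a support whose source lies in $X\setminus\{a\}$ and is supported w.r.t.\ $X\setminus\{a\}$. Such an $a$ lies in $\Sup(X)$, by induction and the monotonicity of $\Sup$. Conversely, by induction on the stage at which $a$ enters $\Sup(X)$, it is supported in their sense w.r.t.\ every set that contains the members of $X$ that entered at earlier stages.} The \emph{live} and the \emph{acceptable} arguments are
\[
\Live(X)=\Sup(\A\setminus\Def(X))\setminus\Def(X),
\qquad
\Acc(X)=\Sup(X)\setminus\Def(\Live(X)).
\]
Thus $\Live(X)$ is the complement of the set of \emph{unacceptable} arguments, those that $X$ rules out by defeating them or by cutting off their support.

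\begin{definition}
A set $E\subseteq\A$ is \emph{self-supporting} if $E\subseteq\Sup(E)$, and \emph{conflict-free} if $E\cap\Def(E)=\varnothing$. It is
\begin{enumerate}
\item \emph{admissible} if it is conflict-free and $E\subseteq\Acc(E)$,
\item \emph{complete} if it is conflict-free and $E=\Acc(E)$,
\item \emph{grounded} if it is the least complete set,
\item \emph{preferred} if it is a maximal admissible set,
\item \emph{semi-stable} if it is admissible and $\Live(E)\setminus E$ is minimal among admissible sets,
\item \emph{stable} if $E=\Live(E)$.
\end{enumerate}
\end{definition}

All comparisons are by inclusion. On AFs these are the notions of \citet{Dung95} and \citet{CCD12}. Arguments are regarded as atoms, and a set of literals $\bT$ \emph{accepts} the arguments in
\[
E_\bT=\A\cap(T^+\setminus T^-).
\]
Let $\Cst(F)$ consist of $\bigwedge B\leadsto a$ for each attack $(B,a)$ and $\bigwedge B\Rightarrow a$ for each support $(B,a)$. Theorem~4 of \citet{FF23} states that, for finitary $F$, the map $\bT\mapsto E_\bT$ is a bijection from the equilibrium models of $\Cst(F)$ onto the stable extensions of $F$.

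\section{Reasoning with Undecided Arguments in Equilibrium Logic}

In this section we formalize \textbf{UD}. A new translation is needed, because the models of $\Cst(F)$ do not determine the admissible sets of $F$.

\begin{example}\label{ex:kernel}
Let $F_1$ be the AF on $\{a,b\}$ whose only attack is from $a$ to itself, and let $F_2$ add an attack from $a$ to $b$. Every model of $\Cst(F_1)$ has $\sneg a\in\bT$, so it satisfies $a\leadsto b$. Hence $\Cst(F_1)$ and $\Cst(F_2)$ have the same models, in line with the stable kernel of \citet{OW11}. Yet $\{b\}$ is admissible only in $F_1$.
\end{example}

\subsection{Admissible Sets}

Given an admissible set $E$, we let the four truth values of N4 record the status of each argument. Accepted arguments are true and defeated ones are false. Arguments that are live but not accepted are contradictory. The remaining ones, which are undefeated but cannot be supported, are unknown. That is, we represent $E$ by
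\[
\bT_E\;=\;\Live(E)\;\cup\;\{\sneg a\mid a\in\Def(E)\cup(\Live(E)\setminus E)\}.
\]
Coding several values by two literals is a familiar device \citep{JNSSY06,AC13}. The task here is to derive exactly these literals, link by link, when supports may be cyclic. We abbreviate $\neg\neg(a\wedge\sneg a)$ by $\und a$, read ``$a$ is undecided.''

\begin{definition}
Let $F$ be a finitary EBAF, and write $\beta$ for $\bigwedge B$. The theory $\K(F)$ contains, for each attack $(B,a)$, the formulas
\begin{align}
&\beta\leadsto a \tag{a1}\label{a1}\\
&\beta\Rightarrow\neg a \tag{a2}\label{a2}\\
&\beta\wedge a\to\sneg a \tag{a3}\label{a3}
\end{align}
and, for each support $(B,a)$, the formulas
\begin{align}
&\beta\Rightarrow(\neg\sneg a\to a) \tag{s1}\label{s1}\\
&\beta\wedge\und a\to a \tag{s2}\label{s2}\\
&\beta\to\neg\neg(a\vee\sneg a). \tag{s3}\label{s3}
\end{align}
For $W\subseteq\A$, let $\Delta_W=\{\und a\to\sneg a\mid a\in W\}$. We put $\Cad(F)=\K(F)\cup\Delta_\A$.
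\end{definition}

Formula \eqref{a1} is the one used in $\Cst$. Together with \eqref{a2}, it makes the target of an accepted attack false. By \eqref{a3}, a live attack casts doubt on a live target. Formulas \eqref{s1} and \eqref{s2} supply the evidence for accepted and for undecided arguments respectively, and only the former demands an accepted source. By \eqref{s3}, an argument with a live support cannot stay unknown. Finally, $\Delta_W$ allows the members of $W$ to be doubted without any attack on them.

\begin{proposition}\label{prop:core}
Let $F$ be a finitary EBAF and $W\subseteq\A$. The equilibrium models of $\K(F)\cup\Delta_W$ are exactly the sets $\bT_E$ such that $E$ is admissible and
\[
\Live(E)\setminus E\;\subseteq\;W\cup\Def(\Live(E)).
\]
Moreover, $\bT_E$ accepts exactly $E$ whenever $E$ is admissible.
\end{proposition}

Taking $W=\A$ gives our first main result.

\begin{theorem}\label{thm:adm}
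Let $F$ be a finitary EBAF. The map $\bT\mapsto E_\bT$ is a bijection from the equilibrium models of $\Cad(F)$ onto the admissible sets of $F$, with inverse $E\mapsto\bT_E$. For an equilibrium model $\bT$,
\begin{enumerate}
\item $E_\bT$ is stable iff $\bT$ is consistent,
\item $E_\bT$ is semi-stable iff $T^+\cap T^-$ is minimal among the equilibrium models,
\item $E_\bT$ is preferred iff $T^+\setminus T^-$ is maximal among the equilibrium models.
\end{enumerate}
\end{theorem}

\begin{example}[Ex.~\ref{ex:kernel} continued]\label{ex:four}
Extend $F_1$ with a prima-facie argument $e$ and two arguments $c,d$ that are not prima-facie. Let $c$ support itself and attack $b$, let $b$ support $d$, and let $d$ attack $e$. There is no stable extension, so $\Cst$ yields no equilibrium model. The admissible sets are $\varnothing$, $\{b\}$ and $\{b,d\}$. The last one corresponds to the equilibrium model $\{a,\sneg a,b,d,\sneg e\}$ of $\Cad$, in which all four values occur.
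\end{example}

\subsection{Complete Extensions}

In a complete extension, doubt needs a reason: a live attack, or the lack of an accepted support. The first reason is already expressed by \eqref{a3}. For the second, we use a fresh atom $\hat a$ for each argument $a$ and define
\[
\Cco(F)=\K(F)\cup\{\textstyle\bigwedge B\Rightarrow\hat a\mid (B,a)\in\R_s\}\cup\{\und a\wedge\neg\hat a\to\sneg a\mid a\in\A\}.
\]

\begin{theorem}\label{thm:com}
Let $F$ be a finitary EBAF. The map $\bT\mapsto E_\bT$ is a bijection from the equilibrium models of $\Cco(F)$ onto the complete extensions of $F$. If $F$ is a SETAF, the same holds for $\K(F)$, which has no auxiliary atoms.
\end{theorem}

\begin{proof}[Proof sketch]
The new formulas act as $\Delta_W$ with $W=\A\setminus\Dir(E)$. For this $W$, the condition in Proposition~\ref{prop:core} expresses completeness. In a SETAF, $W$ is empty.\footnote{Full proofs of all results are in the appendix.}
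\end{proof}

\section{Modular Translations and Auxiliary Atoms}

Theorem~\ref{thm:com} leaves the object language, and the last two items of Theorem~\ref{thm:adm} make a further selection among equilibrium models. In this section we show that these features cannot be avoided.

Fix $\A$ and one of the classes of AFs, SETAFs or EBAFs on $\A$. The \emph{optional} links of the class are its possible attacks in the first two cases, and all links in the third. We identify a framework with its set of optional links. A \emph{semantics} $\sigma$ assigns to each framework $F$ a set $\sigma(F)\subseteq 2^\A$.

\begin{definition}\label{def:mod}
A \emph{modular translation with $k$ auxiliary atoms} consists of a theory $\tau_0$ and a theory $\tau_r$ for each optional link $r$, all over $\A$ and $k$ further atoms. It maps $F$ to
\[
\tau(F)=\tau_0\cup\bigcup_{r\in F}\tau_r .
\]
It \emph{covers} $\sigma$ if, for all $F$ in the class, the sets accepted by the equilibrium models of $\tau(F)$ are exactly the members of $\sigma(F)$. It \emph{captures} $\sigma$ if, in addition, each member is accepted by just one equilibrium model. For finite $\A$ with $|\A|=n\ge1$, the \emph{cost} of $\sigma$ is the least $k$ for which some modular translation captures $\sigma$.
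\end{definition}

The theories may depend on $\A$, and $\tau_r$ may mention arguments unrelated to $r$. A meta-level encoding fits the definition, with $\tau_0$ the grounding of a fixed program and $\tau_r$ a fact. By the results above, the cost is $0$ for the stable and admissible semantics on all three classes, and for the complete semantics on AFs and SETAFs.

Our lower bounds combine \textbf{PE} with the fooling set method of communication complexity \citep{KN97}. They all hold even for translations that only cover the semantics. Say that a family $\mathcal F$ of frameworks is \emph{separated at $E$} if $E\in\sigma(F)$ for all $F\in\mathcal F$, and any two distinct members can be named $F,F'$ so that $E\notin\sigma(F\cup\{r\})$ for some $r\in F'$.

\begin{proposition}\label{prop:lower}
If a modular translation with $k$ auxiliary atoms covers $\sigma$ and $\mathcal F$ is separated at $E$, then $|\mathcal F|\le 3^{n-|E|}4^k$.
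\end{proposition}

For the upper bounds we describe what a single equilibrium model can test. Given a set $Q$ of optional links, the condition $F\cap Q=\varnothing$ is a \emph{prohibition} and the condition $F\cap Q\neq\varnothing$ is a \emph{requirement}. A \emph{cell of width $w$} is a family of frameworks defined by a conjunction of prohibitions and at most $w$ requirements.

\begin{proposition}\label{prop:upper}
Suppose that, for each $E\subseteq\A$, the family $\{F\mid E\in\sigma(F)\}$ is a disjoint union of at most $\frac12\,3^{n-|E|}4^k$ cells of width $2^{n+k}-1$. Then the cost of $\sigma$ is at most $k$. In particular, on a class with $\ell$ optional links, every semantics has cost at most $\ell/2+1$.
\end{proposition}

\subsection{Complete Semantics with Evidence-Based Support}

\begin{theorem}\label{thm:comcost}
The cost $\kappa$ of the complete semantics on EBAFs with $n$ arguments satisfies
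\[
n\log_4\tfrac43-1\;\le\;\kappa\;<\;n\log_4\tfrac43+\tfrac32 ,
\]
and $\kappa\ge1$ for all $n\ge3$.
\end{theorem}

\begin{proof}[Proof sketch]
An argument outside a complete extension is either unacceptable or undecided. In both cases the cause is either the presence of an attack or the absence of a support. A modular translation must tell these four situations apart, and only three truth values are left for an argument that is not accepted.
\end{proof}

For admissible sets, three situations must still be told apart. As a result, the paraconsistency in Theorem~\ref{thm:adm} is necessary.

\begin{proposition}\label{prop:four}
Let $\tau$ be a modular translation without auxiliary atoms that covers the admissible semantics on the EBAFs over a finite set $\A$. Then every set of literals $\bT$ with $E_\bT\neq\varnothing$ is an equilibrium model of $\tau(F)$ for some $F$.
\end{proposition}

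\subsection{Grounded Semantics}

\begin{theorem}\label{thm:grd}
On each of the classes of AFs, SETAFs and EBAFs with $n$ arguments, the cost of the grounded semantics is $\frac12 n\log_2 n\pm O(n)$.
\end{theorem}

\begin{proof}[Proof sketch]
Whether a new attack preserves the grounded extension depends on the order in which the arguments were settled, so the model must record that order. Conversely, the order and a constant number of further bits per argument determine a cell.
\end{proof}

\subsection{Preferred and Semi-stable Semantics}

Call $\sigma$ \emph{preferred-like} if $\sigma(F)=\{E\}$ whenever $E$ is the only preferred extension of a finite framework $F$. The preferred and semi-stable semantics are of this kind. So is the ideal semantics, which selects the largest admissible set contained in all preferred extensions \citep{DMT07}.

\begin{theorem}\label{thm:prf}
Let $\sigma$ be preferred-like. Its cost $\kappa$ on AFs with $n$ arguments satisfies
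\[
\tfrac12n^2-O(n^{5/3}\log n)\;\le\;\kappa\;\le\;\tfrac12n^2+1 .
\]
On SETAFs and on EBAFs, its cost is $\Omega(2^n/\sqrt n)$ and at most $n2^n+1$.
\end{theorem}

\begin{proof}[Proof sketch]
For AFs, we place almost all arguments in a grid, where each attacks half of its possible targets in every other row. The remaining $O(n^{2/3})$ arguments ensure that a non-empty admissible set exists only if this quota is exceeded, and that one extra attack creates such a set. This gives $2^{n^2-o(n^2)}$ frameworks separated at $\varnothing$.
\end{proof}

An atom of N4 carries two bits, and an AF is described by $n^2$ bits. For these semantics, therefore, storing the whole framework in the model is asymptotically optimal.

\section{Discussion}

The costs in Table~\ref{tab} are entirely due to modularity. For a single finite framework, the formulas $a\vee\neg a$ and one constraint for each non-extension represent any semantics in the object language. The costs are also worst cases in the number of arguments; the SETAFs behind the exponential bound have exponentially many attacks. A similar scale of constant, logarithmic and polynomial certificate sizes per node is known for locally checkable proofs \citep{GS16}.

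Reading models differently would not help. Suppose that $E_\bT$ is replaced by an arbitrary function of $\bT$ that does not depend on $F$. The proof of Proposition~\ref{prop:lower} then shows that families separated at different sets have at most $4^{n+k}$ members in total. The lower bounds of Theorems~\ref{thm:grd} and~\ref{thm:prf} are unchanged. For complete extensions, summing the count of Lemma~\ref{lem:family} in the appendix over all non-empty $E$ gives $4^{n+k}\ge5^n-2\cdot4^n+2\cdot3^n-2^n$. Hence $k$ still grows linearly, and it is positive for $n\ge4$.

Finally, \textbf{PE} explains the restriction to finitary frameworks.

\begin{proposition}\label{prop:inf}
If infinite conjunctions are allowed, Theorems~\ref{thm:adm} and~\ref{thm:com} hold for all EBAFs. With finite formulas, no modular translation without auxiliary atoms covers the admissible, complete, grounded, preferred, semi-stable or stable semantics on all SETAFs over a countably infinite set of arguments.
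\end{proposition}

\section{Conclusion and future work}

For finitary EBAFs, the modular object-language correspondence with equilibrium models extends from stable extensions to all admissible sets. For finitary SETAFs it also extends to complete extensions. The other cases in Table~\ref{tab} need auxiliary atoms, in the amounts shown there.

Three questions remain. We do not know whether the leading constants of the table can be attained by theories of polynomial size. For preferred extensions with collective attacks, our bounds differ by a factor $O(n^{3/2})$. Lastly, the lower bounds concern ordinary equilibrium models, and it would be interesting to know their counterparts for partial equilibrium models.

\appendix
\section*{Proofs of results}

\subsubsection*{Auxiliary results for Proposition~\ref{prop:core} and Theorems~\ref{thm:adm} and~\ref{thm:com}}

Call $X\subseteq\A$ \emph{founded} if no $Z\subsetneq X$ satisfies $\Dir(Z)\cap X\subseteq Z$. The next lemma recasts the semantics in the style of the alternating fixpoint of \citet{VG93}.

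\begin{lemma}\label{lem:live}
The following hold in every EBAF, where $L$ stands for $\Live(E)$.
\begin{enumerate}
\item $X$ is self-supporting iff it is founded. In that case $\Sup(X)=\Dir(X)$.
\item $Y=\Live(X)$ iff $Y$ is founded, $Y\cap\Def(X)=\varnothing$ and $\Dir(Y)\subseteq Y\cup\Def(X)$. Moreover, $\Live(X)$ contains every founded set disjoint from $\Def(X)$, and $\Live$ is antitone.
\item $E$ is admissible iff it is founded, $E\subseteq L$ and $E\cap\Def(L)=\varnothing$.
\item $E$ is complete iff it is admissible and $\Dir(E)\cap L\subseteq E\cup\Def(L)$, and also iff $E=\Live(L)\subseteq L$.
\item The grounded extension is the least fixpoint of $\Live\circ\Live$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $V\subseteq\A$, let $V^\circ$ be the least $Z$ with $\Dir(Z)\cap V\subseteq Z$. Then $V^\circ=\Dir(V^\circ)\cap V$, the map $V\mapsto V^\circ$ is monotone, and $V$ is founded iff $V^\circ=V$.

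The set $Y=\Dir(V^\circ)$ satisfies $\Dir(Y\cap V)=Y$, so $\Sup(V)\subseteq Y$. Conversely, $Z=\Sup(V)\cap V$ satisfies $\Dir(Z)\subseteq\Sup(V)$. Hence $V^\circ\subseteq Z$ and $Y\subseteq\Sup(V)$. Thus $\Sup(V)=\Dir(V^\circ)$ and $\Sup(V)\cap V=V^\circ$, which gives i).

It also gives $\Live(X)=V^\circ$ for $V=\A\setminus\Def(X)$, so $\Live$ is antitone. The set $V^\circ$ is founded: every $Z\subseteq V^\circ$ has $\Dir(Z)\cap V\subseteq V^\circ$, so $\Dir(Z)\cap V^\circ\subseteq Z$ implies $\Dir(Z)\cap V\subseteq Z$ and hence $Z=V^\circ$. A founded $Y\subseteq V$ satisfies $Y=Y^\circ\subseteq V^\circ$, with equality iff $\Dir(Y)\cap V\subseteq Y$. This proves ii).

By ii), a founded $E$ is conflict-free iff $E\subseteq L$. With i) and the definition of $\Acc$, this gives iii).

By i), an admissible $E$ is complete iff $\Dir(E)\subseteq E\cup\Def(L)$. Only members of $L$ need to be tested, because $\Dir(E)\setminus L\subseteq\Dir(L)\setminus L\subseteq\Def(E)\subseteq\Def(L)$. By iii), and by ii) applied to $X=L$ and $Y=E$, admissibility together with this inclusion amounts to $E=\Live(L)\subseteq L$. This proves iv).

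Let $G$ be the least fixpoint in v). Since $\Live(G)$ is a fixpoint too, $G\subseteq\Live(G)$. By iv), $G$ is complete and lies in every complete set.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:core}]
Fix $\bT$ and put $L=T^+$, $N=T^-$, $E=L\setminus N$ and $U=L\cap N$. Let $\bH\subseteq\bT$. The world carrying $\mathbf X\in\{\bH,\bT\}$ verifies $\beta$ iff $B\subseteq X^+$. It verifies $\beta\wedge\neg\sneg\beta$ iff $B\subseteq X^+\cap E$, and it verifies $\und a$ iff $a\in U$. Hence $\tuple{\bH,\bT}$ is a model of $\K(F)\cup\Delta_W$ iff both $\mathbf X=\bH$ and $\mathbf X=\bT$ satisfy
\[
\begin{array}{ll@{\qquad}ll}
\text{(a1)}&\Def(X^+\cap E)\subseteq X^-, &
\text{(s1)}&\Dir(X^+\cap E)\setminus N\subseteq X^+,\\[2pt]
\text{(a2)}&\Def(X^+\cap E)\cap L=\varnothing, &
\text{(s2)}&\Dir(X^+)\cap U\subseteq X^+,\\[2pt]
\text{(a3)}&\Def(X^+)\cap X^+\subseteq X^-, &
\text{(s3)}&\Dir(X^+)\subseteq L\cup N,
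\end{array}
\]
as well as $U\cap W\subseteq X^-$. For $\mathbf X=\bT$, these conditions reduce to
\begin{equation}\label{eq:M}
\Def(E)\subseteq N\setminus L,\qquad \Def(L)\cap E=\varnothing,\qquad \Dir(L)\subseteq L\cup N .
\end{equation}
Assume \eqref{eq:M}. Then (a2) and (s3) hold for every $\bH$, and $\Dir(H^+\cap E)\setminus N\subseteq E$. So $\tuple{\bH,\bT}$ is a model iff
\begin{gather}
\Dir(H^+\cap E)\cap E\subseteq H^+,\qquad \Dir(H^+)\cap U\subseteq H^+,\label{eq:pos}\\
\Def(H^+\cap E)\cup(\Def(H^+)\cap H^+)\cup(U\cap W)\subseteq H^- .\label{eq:neg}
\end{gather}
Let $J=\Def(E)\cup(\Def(L)\cap L)\cup(U\cap W)$. By \eqref{eq:M} we have $J\subseteq N$, so \eqref{eq:neg} holds whenever $H^-=N$. We claim that $\bT$ is an equilibrium model iff $E$ and $L$ are founded and $J=N$.

Suppose these three conditions hold, and let $\tuple{\bH,\bT}$ be a model. Since $E$ is founded, the first inclusion in \eqref{eq:pos} gives $E\subseteq H^+$. The second then gives $\Dir(H^+)\cap L\subseteq H^+$, so $H^+=L$ because $L$ is founded. Now \eqref{eq:neg} gives $H^-\supseteq J=N$. Thus $\bH=\bT$.

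If one of the conditions fails, we obtain a model with $\bH\subsetneq\bT$ as follows.
\begin{itemize}[itemsep=0pt]
\item If $Z\subsetneq E$ and $\Dir(Z)\cap E\subseteq Z$, take $H^+=Z\cup U$ and $H^-=N$.
\item If $Z\subsetneq L$ and $\Dir(Z)\cap L\subseteq Z$, take $H^+=Z$ and $H^-=N$.
\item If $J\subsetneq N$, take $H^+=L$ and $H^-=J$.
\end{itemize}
In each case \eqref{eq:pos} and \eqref{eq:neg} hold, which proves the claim.

Under \eqref{eq:M}, the equality $J=N$ says that $N\setminus L=\Def(E)$ and $U\subseteq W\cup\Def(L)$. Therefore an arbitrary $\bT$ is an equilibrium model iff
\begin{enumerate}[label=(\Alph*)]
\item $L$ is founded, $L\cap\Def(E)=\varnothing$ and $\Dir(L)\subseteq L\cup\Def(E)$,
\item $E$ is founded and $E\cap\Def(L)=\varnothing$,
\item $N=\Def(E)\cup(L\setminus E)$, and
\item $L\setminus E\subseteq W\cup\Def(L)$.
\end{enumerate}
By Lemma~\ref{lem:live}, (A) means $L=\Live(E)$. Given this and $E\subseteq L$, (B) means that $E$ is admissible and (C) means $\bT=\bT_E$. Finally, any admissible set $E$ satisfies $E\subseteq\Live(E)\subseteq\A\setminus\Def(E)$. So $\bT_E$ accepts exactly $E$ and satisfies (A)--(C).
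\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:adm}]
The bijection is Proposition~\ref{prop:core} with $W=\A$. The contradictory atoms of $\bT_E$ are those in $\Live(E)\setminus E$, and $E\subseteq\Live(E)$. The three items now follow from the definitions. Every stable extension is admissible by Lemma~\ref{lem:live}\,ii) and iii), so each arises from a consistent equilibrium model.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:com}]
For $X\subseteq\A$, let $\hat D(X)=\{\hat a\mid a\in\Dir(X)\}$. Let $\bH'\subseteq\bT'$ be sets of literals of the extended language, let $\bH,\bT$ be their parts over $\A$, and let $E=E_\bT$. The formulas $\bigwedge B\Rightarrow\hat a$ hold in $\tuple{\bH',\bT'}$ iff $\hat D(H^+\cap E)\subseteq\bH'$ and $\hat D(E)\subseteq\bT'$. No other formula depends on $\bH'\setminus\bH$. Hence, if $\tuple{\bT',\bT'}$ is a model, so is $\tuple{\bT\cup\hat D(E),\bT'}$. Every equilibrium model thus has the form $\bT'=\bT\cup\hat D(E)$.

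For $\bT'$ of this form, the formulas $\und a\wedge\neg\hat a\to\sneg a$ impose the same condition as $\Delta_W$ with $W=\A\setminus\Dir(E)$. A model $\tuple{\bH,\bT}$ of $\K(F)\cup\Delta_W$ extends to the model $\tuple{\bH\cup\hat D(E),\bT'}$ of $\Cco(F)$. Conversely, a model $\tuple{\bH',\bT'}$ of $\Cco(F)$ restricts to a model of $\K(F)\cup\Delta_W$, and $\bH=\bT$ forces $\bH'=\bT'$. So $\bT'$ is an equilibrium model of $\Cco(F)$ iff $\bT$ is one of $\K(F)\cup\Delta_W$. By Proposition~\ref{prop:core} and Lemma~\ref{lem:live}\,iv), this holds iff $\bT=\bT_E$ and $E$ is complete.

In a SETAF, $\Dir(E)=\A$ for all $E$. The second statement is then Proposition~\ref{prop:core} with $W=\varnothing$, together with Lemma~\ref{lem:live}\,iv).
\end{proof}

\subsubsection*{Results on modular translations}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lower}]
If $\bT$ is an equilibrium model of $\Gamma$ and $\tuple{\bT,\bT}$ is a model of $\Gamma'$, then $\bT$ is an equilibrium model of $\Gamma\cup\Gamma'$, because adding formulas creates no models. This is \textbf{PE}.

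For each $F\in\mathcal F$, choose an equilibrium model of $\tau(F)$ that accepts exactly $E$. Suppose that two distinct members receive the same $\bT$, and name them $F,F'$, with $r\in F'$, as in the definition of separation. Then $\tuple{\bT,\bT}$ is a model of $\tau_r$. So $\bT$ is an equilibrium model of $\tau(F\cup\{r\})$, which contradicts $E\notin\sigma(F\cup\{r\})$. The chosen models are therefore distinct. There are exactly $3^{n-|E|}4^k$ sets $\bT$ with $E_\bT=E$.
\end{proof}

A translation for EBAFs restricts to one for SETAFs, once the theories of the supports $(\varnothing,a)$ are moved into $\tau_0$. A translation for SETAFs restricts to one for AFs. Lower bounds therefore pass from a class to the larger ones, and upper bounds to the smaller ones.

\begin{proof}[\bf Proof of Proposition~\ref{prop:upper}]
We exclude interpretations one at a time, following the countermodel technique of \citet{CF07}. With $l$ ranging over literals and $\bH\subsetneq\bT$, put
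\[
\chi_\bT=\bigwedge_{l\in\bT}\neg\neg l\wedge\bigwedge_{l\notin\bT}\neg l,
\qquad
\psi_{\bH,\bT}=\Big(\chi_\bT\wedge\bigwedge\bH\Big)\to\bigvee(\bT\setminus\bH).
\]
The formula $\neg\chi_\bT$ fails exactly in the interpretations whose second component is $\bT$. The formula $\psi_{\bH,\bT}$ fails only in $\tuple{\bH,\bT}$.

Exchanging the values unknown and contradictory at every atom is an involution $\bT\mapsto\bT^*$ that preserves $E_\bT$ and satisfies $|\bT|+|\bT^*|=2(n+k)$. So at least half of the $3^{n-|E|}4^k$ sets with $E_\bT=E$ have at least $n+k$ elements. Give each cell for $E$ its own set $\bT$ of this kind, called its \emph{code}. A code has at least $2^{n+k}-1$ proper subsets, so we can assign distinct sets $\bH\subsetneq\bT$ to the requirements of its cell.

Let $\tau_0$ contain $\neg\chi_\bT$ for each $\bT$ that is not a code, and $\psi_{\bH,\bT}$ for each code $\bT$ and each unassigned $\bH\subsetneq\bT$. For each code $\bT$, let $\tau_r$ contain $\neg\chi_\bT$ if its cell prohibits $r$, and $\psi_{\bH,\bT}$ if $\bH$ is assigned to a requirement $F\cap Q\ne\varnothing$ of that cell with $r\in Q$.

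Then $\tuple{\bT,\bT}$ is a model of $\tau(F)$ iff $\bT$ is a code and $F$ respects the prohibitions of its cell. In that case, all $\tuple{\bH,\bT}$ with $\bH\subsetneq\bT$ are excluded iff $F$ meets all the requirements. So the equilibrium models of $\tau(F)$ are the codes of the cells containing $F$. As the cells for each $E$ are disjoint, $\tau$ captures $\sigma$.

For the last statement, each of the $2^\ell$ frameworks forms a cell of width $\ell$ by itself. The value $k=\lceil(\ell+1)/2\rceil$ satisfies $2^\ell\le\frac124^k$ and $\ell<2k\le2^{n+k}$.
\end{proof}

\subsubsection*{Auxiliary results for Theorems~\ref{thm:comcost} and~\ref{thm:grd} and Proposition~\ref{prop:four}}

For fixed $a$, $X$ and $Y$, let $\Alt(a,X,Y)$ be the condition on $F$ that $a\in\Def(X)$ or $a\notin\Dir(Y)$. We call such a condition an \emph{alternative}.

\begin{lemma}\label{lem:cells}
Let $X,Y\subseteq\A$.
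\begin{enumerate}
\item The condition $\Live(X)=Y$ is the conjunction of a prohibition, $2^{|Y|}-1$ requirements, and the alternatives $\Alt(a,X,Y)$ for $a\notin Y$.
\item If $X\subseteq X'$ and $Y'\subseteq Y$, then $\Alt(a,X,Y)$ implies $\Alt(a,X',Y')$.
\item A conjunction of prohibitions, $w$ requirements and $j$ alternatives defines a disjoint union of at most $2^j$ cells of width $w+j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For i), use Lemma~\ref{lem:live}\,ii). The condition $Y\cap\Def(X)=\varnothing$ is a prohibition. The set $Y$ is founded iff, for each $Z\subsetneq Y$, the framework has a support $(B,a)$ with $B\subseteq Z$ and $a\in Y\setminus Z$. Item ii) holds because $\Def$ and $\Dir$ are monotone. For iii), split each alternative into the requirement $a\in\Def(X)$ and the prohibition $a\notin\Def(X)\cup\Dir(Y)$, which are mutually exclusive.
\end{proof}

\begin{lemma}\label{lem:family}
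Let $\varnothing\ne E\subseteq\A$ and $m=n-|E|$. For the complete semantics, there is a family of $4^m-3^m+2^m$ EBAFs separated at $E$. For the admissible semantics, there is such a family of size $3^m$.
\end{lemma}

\begin{proof}
Fix $e\in E$. Split $\A\setminus E$ into four possibly empty parts $O_0,O_1,U_0,U_1$ such that $U_0=\varnothing$ or $U_1\ne\varnothing$. There are $4^m-(3^m-2^m)$ ways to do so. Put $O=O_0\cup O_1$ and define a framework as follows.
\begin{itemize}[itemsep=0pt]
\item The prima-facie arguments are those in $P=E\cup O_1\cup U_1$.
\item The argument $e$ attacks each member of $O_1$, and each member of $O$ attacks $e$.
\item Each member of $U_1$ attacks itself and supports each member of $U_0$.
\end{itemize}
Then $\Def(E)=O_1$, $\Live(E)=E\cup U_0\cup U_1$, $\Def(\Live(E))=O_1\cup U_1$ and $\Sup(E)=P$. So $E$ is complete.

Let $F,F'$ come from different splittings. Since $O$ and $P$ determine the splitting, after possibly exchanging $F$ and $F'$ there is an argument $a$ in $O'\setminus O$ or in $P'\setminus P$.

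If $a\in O'\setminus O$, add to $F$ the attack of $F'$ from $a$ to $e$. This changes neither $\Def(E)$ nor $\Live(E)$, and $a\in\Live(E)$. So $E$ is no longer admissible.

If $a\in P'\setminus P$, add to $F$ the support $(\varnothing,a)$ of $F'$. Now $a\in O_0\cup U_0$ is prima-facie and unattacked. Hence $a\in\Acc(E)\setminus E$, and $E$ is no longer complete. If $a\in O_0$, then $a$ has also become a live attacker of $e$, so $E$ is not even admissible.

This proves the first statement. The $3^m$ splittings with $U_0=\varnothing$ give the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:comcost}]
Take $|E|=1$ and $m=n-1$. Lemma~\ref{lem:family} and Proposition~\ref{prop:lower} give $3^m4^\kappa\ge4^m-3^m+2^m$. The right-hand side is at least $4^m/3$: check $m\le1$ directly, and use $3^m\le\frac9{16}4^m$ otherwise. Hence $4^\kappa\ge\frac14(\frac43)^n$. For $m\ge2$, strict convexity gives $4^m+2^m>2\cdot3^m$, so $\kappa\ne0$.

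For the upper bound, let $E$ be arbitrary and $m=n-|E|$. By Lemma~\ref{lem:live}\,iv), $E$ is complete iff $\Live(E)=L$ and $\Live(L)=E$ for some $L\supseteq E$. There are $2^m$ choices of $L$, and they define disjoint families. Fix one and apply Lemma~\ref{lem:cells}. For $a\notin L$, the alternative $\Alt(a,E,L)$ implies $\Alt(a,L,E)$. So one alternative for each $a\notin E$ suffices. In total we get at most $4^m$ disjoint cells, of width
\[
(2^{|L|}-1)+(2^{|E|}-1)+m\;\le\;2^{n+1}-2,
\]
where we used $2^{|E|}+m\le2^n$. Proposition~\ref{prop:upper} applies with $k=\lceil n\log_4\frac43+\frac12\rceil\ge1$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:four}]
Let $E\neq\varnothing$. By Lemma~\ref{lem:family} and the proof of Proposition~\ref{prop:lower}, there are $3^{n-|E|}$ distinct sets $\bT$ with $E_\bT=E$ that occur as equilibrium models. These are all the sets with $E_\bT=E$.
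\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:grd}]
It suffices to prove the lower bound for AFs and the upper bound for EBAFs.

Let $m=\lfloor n/2\rfloor$ and fix disjoint sets $E,O\subseteq\A$ of size $m$. A leftover argument, if any, just attacks itself. For each pair of enumerations $a_1,\dots,a_m$ of $E$ and $b_1,\dots,b_m$ of $O$, take the AF in which $a_i$ attacks $b_i$, and $b_i$ attacks $a_j$ for $i<j$. The set $E$ is complete, and by induction on $j$ every complete set contains $a_j$. So $E$ is grounded.

The attacks from $O$ to $E$ determine both enumerations, since $a_j$ has $j-1$ attackers and $b_i$ has $m-i$ targets. Their number is always $\binom m2$. Hence, if $F,F'$ come from different pairs, $F'$ has such an attack $r\notin F$. In the numbering of $F$, it goes from some $b_i$ to some $a_j$ with $i\ge j$. In $F\cup\{r\}$, the set $\{a_1,\dots,a_{j-1}\}$ is admissible and attacks only $b_1,\dots,b_{j-1}$. It does not defend $a_j$ against $b_i$, a later member of $E$ against $b_j$, a member $b_s$ of $O$ against $a_s$, or the leftover argument against itself. So it is complete, and $E$ is not grounded. The family is thus separated at $E$, and Proposition~\ref{prop:lower} gives
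\[
k\;\ge\;\log_4\big((m!)^2/3^n\big)\;=\;\tfrac12n\log_2n-O(n).
\]

For the upper bound, associate with $F$ the sets $X_0=\varnothing$ and $X_{i+1}=\Live(X_i)$ for $i<2n$. Since $\Live$ is antitone,
\[
X_0\subseteq X_2\subseteq\dots\subseteq X_{2n}\subseteq X_{2n-1}\subseteq\dots\subseteq X_3\subseteq X_1 .
\]
The even terms stabilize within $n$ steps, so $X_{2n}$ is the grounded extension by Lemma~\ref{lem:live}\,v). There are at most $(2n+1)^n$ such chains, and they define disjoint families of frameworks.

Fix a chain and apply Lemma~\ref{lem:cells} to its $2n$ equations. For a given $a$, consider the alternatives $\Alt(a,X_i,X_{i+1})$ with $a\notin X_{i+1}$. Those with even $i$ follow from the one with the least even $i$. Those with odd $i$ follow from the one with the greatest odd $i$. So at most $2n$ alternatives remain, and the chain yields at most $4^n$ disjoint cells of width $2n2^n$. In total there are at most $(8n+4)^n$ cells. Put $k=\lceil n\log_4(8n+4)+\frac12\rceil$. Then $4^k\ge2(8n+4)^n>4n^2$, so $2n2^n<2^{n+k}$. Proposition~\ref{prop:upper} applies, and $k=\frac12n\log_2n+O(n)$.
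\end{proof}

\subsubsection*{Auxiliary results for Theorem~\ref{thm:prf}}

We first confirm that the semi-stable semantics is preferred-like. A finite framework has a semi-stable set, because $\varnothing$ is admissible. If $E\subsetneq E'$ are admissible, then $E'\subseteq\Live(E')\subseteq\Live(E)$, so $\Live(E')\setminus E'\subsetneq\Live(E)\setminus E$. Hence semi-stable sets are preferred.

Now let $p,d\ge2$ and $c=2d+1$. We use the following $p(c+3)+(d-1)c+2$ arguments, where $1\le i\le p$, $1\le j\le c$ and $1\le s\le d-1$:
\[
x_{ij},\qquad u_i,\ v_i,\ w_i,\qquad q_{sj},\qquad g_u,\ g_v .
\]
The $x_{ij}$ form the \emph{grid}, with row index $i$ and column index $j$. The arguments $g_u,g_v$ are the \emph{guards}. Let $Z$ consist of these attacks.
\begin{enumerate}[label=(Z\arabic*),leftmargin=35pt]
\item Each guard attacks every argument, itself included. Each $u_i$ attacks $g_u$, and each $v_i$ attacks $g_v$.
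\item Distinct grid arguments that share a row or a column attack each other. Each $x_{ij}$ attacks every $u_{i'}$ with $i'\ne i$.
\item Each $u_i$ attacks $v_i$ and $w_i$. The arguments $v_i$ and $w_i$ attack each other, and $w_i$ attacks all of row $i$.
\item Each $q_{sj}$ attacks all of column $j$. Distinct arguments $q_{sj}$ and $q_{s'j'}$ attack each other unless $(s-s')(j-j')>0$.
\end{enumerate}
An attack between grid arguments that share neither row nor column is \emph{free}. A set $G$ of free attacks is \emph{balanced} if, for each grid argument $x$ and each row not containing $x$, it has exactly $d$ of the $2d$ free attacks from $x$ into that row.

\begin{lemma}\label{lem:grid}
Let $G$ be balanced. Then $Z\cup G$ has no non-empty admissible set. For each free attack $r\notin G$, the AF $Z\cup G\cup\{r\}$ has exactly one.
\end{lemma}

\begin{proof}
Let $G'$ be any set of free attacks, and let $E\neq\varnothing$ be admissible in $Z\cup G'$. By (Z1), $E$ contains no guard and must attack both. So it contains some $u_i$ and some $v_{i'}$. By (Z3), $i\ne i'$ and $w_{i'}\notin E$. By (Z2), every grid argument outside row $i$ attacks $u_i$, so it lies outside $E$ and is attacked by $E$. Also by (Z2), $E$ has at most one member in row $i$. By (Z4), it has at most one $q_{sj}$ for each $s$, and these attack at most $d-1$ of the $2d+1$ members of row $i'$. Therefore
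\begin{equation}\label{eq:excess}
\text{$E$ has a member in row $i$ with at least $d+1$ free attacks into row $i'$.}
\end{equation}
This is impossible for $G'=G$.

Let $G'=G\cup\{r\}$, where $r$ goes from an argument $x$ in row $i$ into row $i'$. Then $x$ attacks exactly $d+2$ members of row $i'$, including the one in its own column. Let $j_1<\dots<j_{d-1}$ be the columns of the other members, and put
\[
E^*=\{x,u_i,v_{i'}\}\cup\{w_{i''}\mid i''\ne i,i'\}\cup\{q_{sj_s}\mid1\le s\le d-1\}.
\]
Inspection of (Z1)--(Z4) shows that $E^*$ is conflict-free. It attacks every other argument:
\begin{itemize}[itemsep=0pt]
\item $u_i$ attacks $g_u,v_i,w_i$, and $v_{i'}$ attacks $g_v,w_{i'}$;
\item $x$ attacks the rest of row $i$ and every $u_{i''}$ with $i''\neq i$;
\item for $i''\ne i,i'$, the argument $w_{i''}$ attacks $v_{i''}$ and row $i''$;
\item $x$ and the $q_{sj_s}$ together attack row $i'$, and $q_{sj_s}$ attacks each $q_{sj}$ with $j\ne j_s$.
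\end{itemize}
So $E^*$ is stable, and hence admissible.

Let $E\ne\varnothing$ be any admissible set of this AF. Only $x$ and row $i'$ can satisfy \eqref{eq:excess}, so $x,u_i,v_{i'}\in E$. The arguments $q_{sj}$ in $E$ must cover the columns $j_1,\dots,j_{d-1}$. By (Z4) they are exactly the $q_{sj_s}$. In a row $i''\ne i,i'$, these arguments and $x$ attack at most $(d-1)+(d+1)<c$ members, so $w_{i''}\in E$. Thus $E\supseteq E^*$, and equality follows because $E^*$ is stable.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:prf}]
The three classes have $n^2$, $n2^n$ and $n2^{n+1}$ optional links. The upper bounds follow from Proposition~\ref{prop:upper}.

For the lower bound on AFs, let $n$ be large and take
\[
d=\lfloor n^{1/3}\rfloor,\qquad p=\Big\lfloor\frac{n-(d-1)c-2}{c+3}\Big\rfloor .
\]
Then $p=\Theta(n^{2/3})$ and $pc=n-O(n^{2/3})$. Pad the construction to $n$ arguments with isolated self-attacking ones, which do not affect the admissible sets. Balanced sets all have the same size, so any two distinct ones $G,G'$ have some $r\in G'\setminus G$. By Lemma~\ref{lem:grid}, $Z\cup G$ and $Z\cup G\cup\{r\}$ each have a unique preferred extension, which is empty in the first case and non-empty in the second. As $\sigma$ is preferred-like, the AFs $Z\cup G$ form a family $\mathcal F$ separated at $\varnothing$. From $\binom{2d}{d}\ge2^c/(2c)$ we get
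\[
\log_2|\mathcal F|=pc(p-1)\log_2\binom{2d}{d}\ge(pc)^2\Big(1-\frac1p\Big)\Big(1-\frac{\log_2(2c)}c\Big)=n^2-O(n^{5/3}\log n).
\]
Proposition~\ref{prop:lower} gives $k\ge\frac12\log_2|\mathcal F|-n$, as required.

For SETAFs, let $n\ge4$, pick two arguments $g_0,g_1$, and put $X=\A\setminus\{g_0,g_1\}$ and $m=\lfloor|X|/2\rfloor$. Let each of $g_0,g_1$ attack every argument, and let each $m$-subset $B$ of $X$ attack every member of $X\setminus B$. Given a function $f$ from the $m$-subsets of $X$ to $\{0,1\}$, let $F_f$ also contain the attacks $(B,g_{f(B)})$.

The conflict-free sets are the subsets of $X$ of size at most $m$. A non-empty admissible set must attack both $g_0$ and $g_1$, so $F_f$ has none. If $f'(B)\ne f(B)$, adding the attack $(B,g_{f'(B)})$ of $F_{f'}$ to $F_f$ makes $B$ stable, and $B$ is then the only non-empty admissible set. So the $F_f$ are separated at $\varnothing$, and
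\[
k\;\ge\;\tfrac12\binom{n-2}{m}-n\;=\;\Omega(2^n/\sqrt n).
\]
The bound passes to EBAFs.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:inf}]
Lemma~\ref{lem:live} holds for all EBAFs. The proofs of Proposition~\ref{prop:core} and Theorems~\ref{thm:adm} and~\ref{thm:com} use only that $\bigwedge B$ is verified when all members of $B$ are, and falsified when one is. This gives the first statement.

For the second, let $\A=\{a,b_0,b_1,\dots\}$ and let $r$ be the attack $(\A\setminus\{a\},a)$. Suppose that $\tau$ covers one of the six semantics, and let $\bT=\A$ be the set of all positive literals. It is the only set of literals that accepts all of $\A$, so it is an equilibrium model of $\tau_0$, the theory of the SETAF without attacks.

For $i\ge1$, consider the SETAF whose attacks are $r$ and $(\{b_0\},b_i)$. The set $\A\setminus\{b_i\}$ is both its grounded extension and a stable one, so it is an extension under all six semantics. Hence $\tau_r$ has a model $\tuple{\bT_i,\bT_i}$ in which $\bT_i$ agrees with $\bT$ on all atoms except $b_i$. Each formula of $\tau_r$ omits some $b_i$ with $i\ge1$, so $\tuple{\bT,\bT}$ is a model of $\tau_r$. By \textbf{PE}, $\bT$ is an equilibrium model of $\tau(\{r\})$. This is a contradiction, since $\A$ is not conflict-free in that SETAF.
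\end{proof}

\end{document}
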